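# Robust Density Estimation from Batches: What "Nearly Free" Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When data arrive in batches of $n$ samples and a constant fraction of the batches is adversarial, the best achievable error is of order $1/\sqrt n$. Jain and Orlitsky (2021) reached this error for piecewise polynomials in polynomial time, using a polylogarithmic factor more samples than genuine data require. We determine the cost of efficient robustness up to constant factors.

For every finite set family $\mathcal F$, estimating the probabilities of all $k$-piece sets built from $\mathcal F$ takes $\Theta(k\cdot\mathrm{VC}(\mathcal F))$ batches with unlimited computation. In polynomial time it takes $\Theta(k\cdot\gamma_2(\mathcal F)^2)$ batches, where $\gamma_2$ is the factorization norm. The ratio can be exponential in the VC dimension. On the line, the ratio is $\Theta(\log n)$ for density estimation and $\Theta(\log^2 n)$ for interval-based classification. For heavy hitters it is constant.

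In particular, no efficient robust learner of histograms matches the sample complexity of genuine data, which answers the exact form of a question of Chen, Li and Moitra. The algorithms are unconditional. The computational lower bounds assume that noisy, pairwise-uniform planted constraint satisfaction problems are hard with linearly many constraints.

## 1. Overview

### 1.1. Robust learning from batches

Suppose that $m$ sources each report $n$ tosses of one coin, and that a fraction $\beta$ of them lie. An honest report fluctuates by about $1/\sqrt n$. A liar who deviates much more is exposed, while one who deviates less is not. The coin's bias can therefore be learned to about $\beta/\sqrt n$, and no better.

Qiao and Valiant (2017) proved that the same accuracy is possible in total variation (TV) distance over any finite domain. Jain and Orlitsky (2019) obtained accuracy $\Delta\asymp\beta\sqrt{\log(1/\beta)/n}$ in polynomial time. Up to a constant, their algorithm uses no more samples than are needed when nobody lies. For unstructured distributions, robustness is free.

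### 1.2. Robust learning of structured distributions

On large domains one must exploit structure. A $t$-piecewise polynomial of fixed degree can be learned to TV distance $\Delta$ from $\Theta(t/\Delta^2)$ genuine samples. Chen, Li and Moitra (2020) asked whether an efficient robust learner can match this bound.

Jain and Orlitsky (2021) came within polylogarithmic factors, and did the same for interval-based classification and heavy hitters. Two questions remained. Are the extra factors needed? And for which other structures is efficient robustness cheap?

### 1.3. Overview of results and applications

We answer both questions for any fixed $0<\beta\le1/20$. The table lists the number of batches needed for error $O(\Delta)$. Each entry is tight up to constant factors, and the last column relies on the hypothesis in Section 2.1.

| Task | Genuine data, or unlimited time | Robust, in polynomial time |
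|---|---|---|
| Top $k$ heavy hitters | $k$ | $k$ |
| $t$-piecewise polynomials in TV distance | $t$ | $t\log n$ |
| Estimation on unions of $k$ intervals | $k$ | $k\log^2 n$ |
| Classification by $k$ intervals | $k$ | $k\log^2 n$ |
| $k$ pieces from any finite family $\mathcal F$ | $k\cdot\mathrm{VC}(\mathcal F)$ | $k\cdot\gamma_2(\mathcal F)^2$ |

The gaps have a common cause. An efficient learner can check that the sampling noise has the right second moments, but in this regime it can check little else. Noise that is merely uncorrelated can be much larger than independent noise. For example, a walk with $w$ independent steps strays by about $\sqrt w$, while one with pairwise independent steps can stray by $\sqrt w\log w$ (Narayanan, 2022). We show that an adversary can disguise a real feature of the distribution as uncorrelated noise.

### 1.4. Other related works

Jain and Orlitsky (2020) gave inefficient robust learners for all VC classes. Multiscale decompositions entered the subject through Chen et al. (2019). We know of no published computational lower bound for the tasks in the table.

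Robust sparse mean estimation has a quadratic statistical–computational gap (Diakonikolas, Kane & Stewart, 2017; Brennan & Bresler, 2019). Our construction is closer to quiet planting (Krzakala & Zdeborová, 2009; Bandeira et al., 2020). Canonne et al. (2023) showed what an adversary gains in testing by reacting to the genuine samples.

The norm $\gamma_2$ approximates hereditary discrepancy (Matoušek et al., 2020), and factorization norms govern private query release (Edmonds et al., 2020). Our algorithm combines the factorization idea from that literature with the standard spectral filter (Diakonikolas, Kamath et al., 2017; Steinhardt et al., 2018). Li and Neykov (2026) use the related Kolmogorov widths for efficient robust detection.

### 1.5. Organization of the paper

Section 2 states the results. Section 3 proves the lower bounds, and Section 4 presents the algorithm. The appendices contain the longer technical proofs.

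## 2. Main techniques, results, and applications

### 2.1. Setting and hardness assumption

There are $m$ batches of $n$ samples each, and $M=mn$. Of these batches, $m-\lfloor\beta m\rfloor$ are *genuine*: their samples are drawn independently from an unknown distribution $p$. An adversary who knows $p$ and sees the genuine batches supplies the others and orders the collection.

Fix $0<\beta\le1/20$, so that $\Delta=\Theta(1/\sqrt n)$, and fix any sufficiently large constant $K$. For a task with $k$ pieces, say that *$\rho$ batches per piece suffice* if one algorithm has error at most $K/\sqrt n$ with probability at least $2/3$, for all $k$, all $m\ge\rho k$, all $p$, and all adversaries. Let $\rho_{\rm stat}$ be the infimum of such $\rho$, and let $\rho_{\rm poly}$ be the infimum for polynomial-time algorithms.

The letters $c,C$, with or without subscripts, denote absolute constants. Constants in $\Theta(\cdot)$ may depend on $\beta$, $K$, and the polynomial degree. We count arithmetic operations and ignore numerical rounding. An estimate must allow the probabilities of points and intervals to be computed efficiently.

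We next describe the assumption. Fix $q,w$ and a distribution $Q$ on $\mathbb Z_q^w$. A *literal* is a pair $(v,z)\in[N]\times\mathbb Z_q$. Its value under an assignment $\tau\in\mathbb Z_q^N$ is $\tau_v+z$. An instance consists of $k$ *constraints*, each a list of $w$ literals.

- In a *random* instance, all literals are independent and uniform.
- In a *planted* instance, $\tau$ is uniform. Each constraint independently draws a pattern from $Q$. It then draws each literal uniformly among the $N$ literals with the prescribed value.

**Planted CSP hypothesis.** *Suppose that $Q$ has full support and that every pair of its coordinates is uniform on $\mathbb Z_q^2$. If $k=O(N)$, then no polynomial-size circuits distinguish planted from random instances with advantage $1/2$ for infinitely many $N$.*

This is the planted, constant-alphabet form of the random CSP assumptions studied by Feige (2002), Alekhnovich (2003), Barak et al. (2013), and Feldman et al. (2015). Full support supplies the noise that defeats Gaussian elimination. The Boolean versions are supported by statistical-query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017). Appendix D proves a low-degree lower bound for the version stated here.

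### 2.2. Estimation over an arbitrary family

For a family $\mathcal S$ of sets, let $\|p-p'\|_{\mathcal S}=\sup_{S\in\mathcal S}|p(S)-p'(S)|$. For a family $\mathcal F$ of subsets of $\mathcal X$, its *$k$-piece version* is the following family on $[k]\times\mathcal X$:
$$\mathcal F^k=\Big\{\bigcup_{i=1}^k\{i\}\times F_i:\ F_1,\dots,F_k\in\mathcal F\Big\}.$$
Its VC dimension is $k\cdot\mathrm{VC}(\mathcal F)$.

The *factorization norm* $\gamma_2(\mathcal F)$ is the least $\gamma$ for which there are vectors satisfying
$$1_F(x)=\langle v_F,\phi(x)\rangle,\qquad \|v_F\|_2\le1,\qquad\|\phi(x)\|_2\le\gamma .$$
It can be computed by semidefinite programming.

**Theorem 1.** *Let $\mathcal F$ be a family on a finite set $\mathcal X$, containing $\emptyset$ and some other set. Let $n$ be at least $n_0(\beta,K)$ and at least $(2\max\{|\mathcal F|,|\mathcal X|\})^{10}$. For estimation in $\mathcal F^k$-distance,*
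$$\rho_{\rm stat}=\Theta(\mathrm{VC}(\mathcal F)),\qquad \rho_{\rm poly}=\Theta(\gamma_2(\mathcal F)^2).$$
*Only the lower bound on $\rho_{\rm poly}$ uses the hypothesis.*

Thus efficient robustness is free exactly when $\gamma_2^2$ is comparable to the VC dimension. The values of $\gamma_2$ in Matoušek et al. (2020) give these examples.

| $\mathcal F$ | $\rho_{\rm stat}$ | $\rho_{\rm poly}$ |
|---|---|---|
| Prefixes or intervals of $[\ell]$ | $1$ | $\log^2\ell$ |
| Boxes in $[\ell]^r$, for fixed $r$ | $1$ | $\log^{2r}\ell$ |
| Conjunctions on $r$ bits | $r$ | $(4/3)^r$ |

### 2.3. Density estimation in TV distance

Let $\mathcal P_{t,d}$ be the class of $t$-piecewise degree-$d$ densities on $\mathbb R$. Let $\mathrm{opt}_{t,d}(p)$ be the TV distance from $p$ to this class.

**Theorem 2.** *Fix $d$. For every $n\ge2$ and every $p$, a polynomial-time algorithm given $m\ge Ct\log n$ batches returns, with probability at least $2/3$, a density $\tilde p$ with*
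$$\|\tilde p-p\|_{\rm TV}\le66\,\mathrm{opt}_{t,d}(p)+O_d(1/\sqrt n).$$
*Under the hypothesis, $\rho_{\rm poly}=\Omega(\log n)$ for large $n$, even if $p$ is promised to be a histogram with $t$ pieces.*

The efficient sample complexity is therefore $\Theta(t\log(1/\Delta)/\Delta^2)$, compared with $\Theta(t/\Delta^2)$ for genuine data.

### 2.4. Application to $\mathcal A_k$ distance and interval-based classification

Let $\mathcal A_k$ be the family of unions of at most $k$ intervals. In interval-based classification, the learner outputs a classifier whose positive region is in $\mathcal A_k$. Its error is its excess loss over the best such classifier.

**Theorem 3.** *For estimation in $\mathcal A_k$-distance, and for interval-based classification, $\rho_{\rm poly}=O(\log^2n)$. Under the hypothesis, $\rho_{\rm poly}=\Omega(\log^2n)$ for large $n$.*

Earlier robust density estimators pass through $\mathcal A_k$-distance. Theorems 2 and 3 show that this route necessarily loses a logarithm.

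### 2.5. Application to the top $k$ heavy hitters problem

**Theorem 4.** *Over any countable domain, a polynomial-time algorithm given $m\ge k$ batches finds, with probability at least $2/3$, a set of at most $k$ elements whose probability is within $O(1/\sqrt n)$ of the largest possible.*

## 3. Hiding a perturbation in the sampling noise

Call a finitely supported random vector $g\in\mathbb R^\ell$ *admissible* if
$$\mathbb Eg=0,\qquad\mathbb Egg^\top=I,\qquad\|g\|_\infty\le\sqrt\ell.$$
Let $u$ be the uniform distribution on $[k]\times[\ell]$, and call $\{i\}\times[\ell]$ the $i$th *block*. In this section $k\to\infty$ while $n,\ell,\rho$ and the law of $g$ stay fixed.

**Theorem 5.** *Let $n\ge n_0(\beta)$, $\ell\le n^{1/10}$ and $\rho\ge1$, and let $g$ be admissible. There is a number $\kappa\ge c_1\sqrt{\beta\ell/(\rho n)}$ and, for each $k$, a random distribution $p$ together with an adversary for $m=\lceil\rho k\rceil$ batches, such that the following hold.*

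*(a) For independent copies $g^1,\dots,g^k$ of $g$, let*
$$p^0(i,x)=\frac{1+\kappa g^i_x}{k\ell}.$$
*With probability $1-o(1)$, we have $\|p-p^0\|_1\le n^{-0.6}$, and $p$ is exactly proportional to $p^0$ outside at most $k/\ell$ blocks.*

*(b) Assume the hypothesis, and let $\mathcal W_k$ be a family of VC dimension at most $m$. If a polynomial-time algorithm always outputs a set $S\in\mathcal W_k$, then for all large $k$,*
$$\Pr\big[p(S)-u(S)\ge C_1/\sqrt n\,\big]<0.6.$$

### 3.1. The lower bounds

Suppose that a learner estimates $p$ to within $K/\sqrt n$ on $\mathcal W_k$. Suppose also that, with probability $1-o(1)$, some $S\in\mathcal W_k$ satisfies
$$(p^0-u)(S)\ge(C_1+2K+1)/\sqrt n.\tag{1}$$
If we can efficiently maximize $\hat p(S)-u(S)$ over $\mathcal W_k$, the maximizer contradicts (b). For $\mathcal F^k$ this maximization is done piece by piece, and for unions of intervals by dynamic programming. It remains to choose $g$.

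**Proof of the lower bound in Theorem 1.** Write $\gamma=\gamma_2(\mathcal F)$, and let $A_0$ be the incidence matrix of $\mathcal F$. By duality (Lee et al., 2008),
$$\gamma=\max_{\nu,\pi}\big\|\mathrm{diag}(\nu)^{1/2}A_0\,\mathrm{diag}(\pi)^{1/2}\big\|_{\rm tr},$$
where $\nu,\pi$ range over probability vectors.

Let $\ell=2\max\{|\mathcal F|,|\mathcal X|\}$. Repeat the rows and columns of $A_0$ to form an $\ell\times\ell$ matrix $A$ in which their frequencies are at least $\nu/2$ and $\pi/2$. Multiplication by contractions cannot increase the trace norm, so $\|A\|_{\rm tr}\ge\ell\gamma/2$.

Choose an orthogonal matrix $U$ with $\langle U,A\rangle=\|A\|_{\rm tr}$. Let $g=\pm\sqrt\ell\,U_r$, for a uniform sign and a uniform row $r$. This vector is admissible.

Map each column of $A$ to its element of $\mathcal X$, and let $\mathcal W_k$ be the pullback of $\mathcal F^k$. In each block, select the set in row $r$ if the sign is positive, and $\emptyset$ otherwise. The expected inner product of this set with $g$ is
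$$\frac{\|A\|_{\rm tr}}{2\sqrt\ell}\ge\frac{\gamma\sqrt\ell}{4}.$$
By the law of large numbers, the union $S$ of the selected sets satisfies
$$(p^0-u)(S)\ge\frac{\kappa\gamma}{5\sqrt\ell}\ge\frac{c_1\gamma}{5}\sqrt{\frac{\beta}{\rho n}}.$$
Thus (1) holds for $\rho=c\beta\gamma^2/K^2$. If this $\rho$ is at least $\mathrm{VC}(\mathcal F)$, Theorem 5 shows that it does not suffice.

Otherwise we use the standard statistical bound. On a family of VC dimension $V\ge2$, every estimator given $M$ genuine samples has worst-case error at least $c\min\{1,\sqrt{V/M}\}$ with probability above $1/3$ (see Devroye & Lugosi, 2001). Hence $\rho_{\rm stat}=\Omega(\mathrm{VC}(\mathcal F))$ always, and in the remaining case this is $\Omega(\gamma^2)$. ∎

**Proof of the lower bound in Theorem 3.** Let $\mathcal F$ consist of the prefixes of an ordered set of $\lfloor n^{1/10}/2\rfloor-1$ points. Then $\gamma_2(\mathcal F)=\Theta(\log n)$ (Matoušek et al., 2020). Laying the pieces side by side gives $\mathcal F^k\subseteq\mathcal A_k$, so the preceding proof covers $\mathcal A_k$-distance.

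For classification, process each sample independently. With probability $1/2$, label it $+1$. Otherwise replace it by a draw from $u$ labeled $-1$. A classifier with positive region $S$ then has accuracy $\frac12+\frac12(p-u)(S)$. By (1), excess loss at most $K/\sqrt n$ forces $(p-u)(S)\ge C_1/\sqrt n$. Since $\mathrm{VC}(\mathcal A_k)=2k\le m$ for large $n$, this contradicts (b). ∎

**Proof of the lower bound in Theorem 2.** Let $L=\lfloor(\log_2n)/10\rfloor$ and $\ell=2^L$. At each level $0\le j<L$, independently choose one of the $2^j$ unit Haar vectors uniformly, and call it $\psi_j$. With independent uniform signs, put
$$g=\varepsilon\,\mathbf 1/\sqrt\ell+\sum_{j<L}\varepsilon_j2^{j/2}\psi_j.$$
Then $\mathbb Egg^\top=I$ and $\|g\|_2^2=\ell$, so $g$ is admissible. It has at most $3L+1$ constant pieces. By (a), $p$ is a histogram with at most $t=k(3L+2)$ pieces, with probability $1-o(1)$. Spreading each cell uniformly over a real interval turns it into a density.

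The level-$j$ term covers a given point with probability $2^{-j}$, and there it has magnitude $2^j/\sqrt\ell$. The expected absolute value of a randomly signed sum is at least its largest term. Therefore
$$\mathbb E|g_x|\ge\frac1{\sqrt\ell}\sum_{j<L}\ \prod_{j<i<L}(1-2^{-i})\ge\frac{L}{4\sqrt\ell}.$$
The set $S=\{(i,x):g^i_x>0\}$ lies in $\mathcal A_t$. With probability $1-o(1)$ it satisfies $(p^0-u)(S)\ge\kappa L/(9\sqrt\ell)$.

So (1) holds for $\rho=c\beta L^2/K^2$. For large $n$ we also have $\mathrm{VC}(\mathcal A_t)=2t\le m$. Thus $m=\Theta(kL^2)=\Theta(t\log n)$ batches do not suffice. ∎

### 3.2. The planting distribution

We now prove Theorem 5. Literals will become batches, constraints will become blocks, and the literals of value zero will be adversarial. Set
$$q=\lceil3/\beta\rceil,\quad\theta=1-1/q,\quad N=\lfloor\beta m\rfloor,\quad T=\lceil\rho n/\ell\rceil,\quad a=20T.$$
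Note that $\ell/T\le n^{-0.8}$. Choose an integer $h$ such that $\xi_0=\theta T-h$ lies in $[\sqrt{T\ell},\sqrt{T\ell}+1)$. Define
$$s^2=\theta(1-\theta)T-\xi_0,\qquad\xi_x=\xi_0+sg_x,\qquad\lambda_0=a+\xi_0,\qquad\kappa=s/\lambda_0.$$
For large $n$ we have $T/(4q)\le s^2\le T/4$. This gives the stated bound on $\kappa$. It also gives $\xi_x\in[\xi_0/2,3\xi_0/2]\subseteq[2,T]$.

For a signed measure $E$ on the nonnegative integers, let $\|E\|_*=\sum_r5^r|E(r)|$. For each $\xi\in[\xi_0/2,3\xi_0/2]$ there is a law $\Pi_\xi$ on $\{0,\dots,T-h\}$, with mean and variance $\xi$, such that
$$\|\Pi_\xi-\mathrm{Poi}(\xi)\|_*\le e^{-100T}.\tag{2}$$

To construct it, delete the Poisson mass above $T-h\ge T/q$. For $n\ge n_0(\beta)$, the deleted part has norm at most
$$\sum_{r>T/q}(5e\xi/r)^r\le\sum_{r>T/q}(Cqn^{-0.4})^r\le e^{-101T}.$$
Restore the total mass and the first two moments by adjusting the masses at $0,1,2$. By Lagrange interpolation each adjustment is at most $e^{-101T}$ in absolute value, while these three masses are at least $e^{-T}$. This proves (2).

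The distribution $Q$ has $w=\ell T$ coordinates, arranged in $\ell$ groups of $T$. To sample it, first draw $g$. With a small probability $\eta>0$, fixed in Lemma 6, output a uniform pattern. Otherwise, independently for each group $x$:

1. Draw $y_x$ as $h$ plus a sample from $\Pi_{\xi_x}$.
2. Give $y_x$ uniformly chosen positions independent uniform nonzero values.
3. Set the other positions to zero.

In this second case the $y_x$ are uncorrelated, with mean $\theta T$ and variance $\xi_0+s^2=\theta(1-\theta)T$. These are the first two moments of independent $\mathrm{Bin}(T,\theta)$ variables. Hence $Q$ is pairwise uniform, and it has full support. In both cases, $y_x$ denotes the number of nonzero positions in group $x$.

### 3.3. From constraints to independent samples

The main difficulty is to make the genuine batches exactly i.i.d. without knowing which batches they are.

Create one *candidate batch* for each of the $qN$ literals. Process constraint $i$ in one of two ways.

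- **Ordinary step**, with probability $1/(1+\zeta')$. For each position in group $x$, put a sample $(i,x)$ into the candidate named by its literal. Then, independently for each $x$, draw a sum $\Gamma$ of $h$ unit exponentials. Generate $\mathrm{Poi}((a-\Gamma)_+/\theta)$ further samples $(i,x)$, and send each to a uniform candidate.
- **Repair step**, otherwise. Ignore the constraint. Draw the block's $\ell$ sample counts from a fixed *repair law*, and send each sample to a uniform candidate.

In a planted instance, call a candidate *good* if its literal has nonzero value. Exactly a fraction $\theta$ of the candidates is good. Within a block, let $G_x$ count the samples at $x$ that are placed in good candidates. Given these counts, their placements are independent and uniform among the good candidates.

**Lemma 6.** *One can choose $\eta$, $\zeta'$ and the repair law so that the following holds in a planted instance. Each block has a random vector $\lambda\in[0,\infty)^\ell$, generated from its pair $(g,G)$ and fresh randomness, such that:*

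1. *Given $\lambda$, the $G_x$ are independent $\mathrm{Poi}(\lambda_x)$ variables.*
2. *$\lambda=\lambda_0\mathbf 1+sg$ except with probability $O(\ell e^{-T})$, and $\mathbb E\lambda_x^2=O(T^2)$.*

The proof is in Appendix A.

**Proof of Theorem 5.** Let $p(i,x)$ be proportional to $\lambda^i_x$. By Lemma 6 and Cauchy–Schwarz, $\mathbb E|\lambda_x-\lambda_0-sg_x|\le1$. The blocks are i.i.d., $\mathbb Eg=0$, and $\lambda_0\ge n^{0.9}$. Part (a) follows from the law of large numbers.

*The batches are valid.* Keep the first $m$ candidates that have at least $n$ samples, and keep $n$ randomly ordered samples from each.

Condition on the assignment and on all $\lambda^i$. The good candidates are then independent Poisson samples from $p$. For large $k$ there are between $2m$ and $3m$ of them. With probability $1-o(1)$ the total intensity is at least $18k\ell T\ge9mn$, so each has expected size at least $3n$. Hence at least $m$ of them are large enough, with probability $1-o(1)$.

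Declare the first $m-N$ large good candidates genuine. This choice depends only on the sizes of good candidates, so their retained samples are i.i.d. from $p$. All of them are kept, because only $N$ candidates are not good. The adversary supplies the other $N$ kept batches, and the order, from their conditional law. On the $o(1)$-probability event that too few good candidates are large, define the instance using fresh genuine batches.

*A successful algorithm breaks the hypothesis.* Given a CSP instance, build the batches, rejecting if there are too few. Run the algorithm to obtain $S$. There are $W=k\ell T\ge mn/2$ positions, each belonging to a cell $(i,x)$. Compute
$$\mathrm{val}(S)=\max_\tau\sum_{\text{positions in cells of }S}\big(1[\text{its literal is nonzero under }\tau]-\theta\big).$$
Each term involves one variable, so the maximum is easy to compute.

In a random instance, the indicators are i.i.d. for each fixed $\tau$. The expected supremum of the sum over $\mathcal W_k$ is at most $C\sqrt{mW}$, by the VC inequality. Also $N\log q\le Cm$. Bounded differences and a union bound over the $q^N$ assignments give, with probability $1-o(1)$,
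$$\max_{S\in\mathcal W_k}\mathrm{val}(S)<C_2W/\sqrt n.$$

In a planted instance, $\mathbb E|y_x-\theta T-sg_x|\le C(T\ell)^{1/4}$. Since $(T\ell)^{1/4}/T\le n^{-0.65}$, the planted assignment shows that, with probability $1-o(1)$, every $S$ satisfies
$$\mathrm{val}(S)\ge\sum_{(i,x)\in S}(y^i_x-\theta T)\ge k\ell\lambda_0\big((p-u)(S)-2n^{-0.6}\big).$$

Take $C_1=C_2+2$, and accept when $\mathrm{val}(S)\ge C_2W/\sqrt n$. An algorithm violating (b) gives advantage $0.6-o(1)$. The auxiliary laws do not depend on $k$ and have exponential tails, so polynomial-size circuits sample them with total error $o(1)$. Since $q,w,Q$ are fixed and $k=O(N)$, this contradicts the hypothesis. ∎

## 4. Filtering algorithm

### 4.1. Notation and the statistical bound

Let $\bar p_b$, $\bar p_{B'}$ and $\bar p$ be the empirical distributions of a batch $b$, a sub-collection $B'$, and all batches. We write $p(f)$ for the expectation of $f$ under $p$. Samples receive independent continuous tags, which break ties.

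The VC inequality (Devroye & Lugosi, 2001) and a union bound over at most $2^m$ sub-collections give the following.

**Lemma 7.** *Let $\mathcal S$ have VC dimension $V$. With probability at least $1-\delta$, every collection $B'$ of at least $m/2$ genuine batches satisfies*
$$\|\bar p_{B'}-p\|_{\mathcal S}\le C\sqrt{(V+m+\log(1/\delta))/M}.$$

This bounds $\rho_{\rm stat}$. For $m\ge V$, search for a distribution and $m-\lfloor\beta m\rfloor$ batches such that every sub-collection of size at least $m/2$ is within $C/\sqrt n$ of that distribution. The true distribution and the genuine batches qualify. Any solution contains at least $m/2$ genuine batches, so its error is at most $2C/\sqrt n$. For density estimation, take $\mathcal S=\mathcal A_{O(t(d+1))}$ and apply the conversion to TV distance of Acharya et al. (2017).

### 4.2. Filtering through a factorization

Let $\phi$ map samples to vectors. It may be computed from the pooled sample, and may therefore be influenced by the adversary.

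Say that $\phi$ has *complexity $D$* if there is a class $\mathcal G$ of functions on the genuine samples, determined by their unordered set, such that:

- For every action of the adversary, $\mathcal G$ contains $\langle v,\phi\rangle$ for all $\|v\|_2\le1$.
- For independent uniform signs, $\mathbb E_\varepsilon\sup_{f\in\mathcal G}|\sum_i\varepsilon_if(x_i)|\le\sqrt{DM}$.

A fixed map with $\|\phi(x)\|_2^2\le D$ has complexity $D$.

The algorithm computes $\Sigma=\bar p(\phi\phi^\top)$ and runs the spectral filter on the vectors
$$z_b=(I+\Sigma)^{-1/2}\,\bar p_b(\phi).$$
It returns the resulting weighted average $\hat p$ of the batch distributions.

**Lemma 8.** *Suppose that $\phi$ has complexity $D\le m$. With probability at least $0.9$, we have $\hat p\le1.25\,\bar p$, and there is a collection $B'$ of at least $0.9m$ genuine batches such that every $f=\langle v,\phi\rangle$ satisfies*
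$$|\hat p(f)-\bar p_{B'}(f)|\le C\sqrt{\big(\|v\|_2^2+\bar p(f^2)\big)/n}.$$

The proof is in Appendix B.

**Proof of the upper bound in Theorem 1.** Given an optimal factorization of $\mathcal F$, use the map $(i,x)\mapsto\sqrt k\,e_i\otimes\phi(x)$. Its complexity is $k\gamma_2(\mathcal F)^2$. Every indicator in $\mathcal F^k$ has coefficient vector $(v_{F_1},\dots,v_{F_k})/\sqrt k$, of norm at most one.

Placing random signs on a shattered set of size $V$ gives $V/2\le\gamma_2(\mathcal F)\sqrt V$. Thus $\mathrm{VC}(\mathcal F)\le4\gamma_2(\mathcal F)^2$. Lemmas 7 and 8 now give error $O(1/\sqrt n)$ whenever $m\ge k\gamma_2(\mathcal F)^2$. ∎

**Proof of Theorem 4.** Use $\phi(x)=\sqrt k\,e_x$, restricted to the observed elements. Sets of size at most $k$ have coefficient norm at most one and VC dimension at most $k$. Their probabilities are therefore all estimated to within $O(1/\sqrt n)$. Return the $k$ heaviest elements of $\hat p$. ∎

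### 4.3. Intervals

Let $L=\lceil\frac12\log_2n\rceil$. A family of intervals is *$k$-layered* if it splits into layers $j=0,\dots,L$, where layer $j$ consists of at most $2k2^j$ disjoint intervals, each containing at most $2M/(k2^j)$ samples.

**Lemma 9.** *For any $A>0$, the map $\phi=\sqrt A\,(1_I)_I$ of a $k$-layered family has complexity $CAL$, even if the family is chosen adversarially.*

*Proof.* Sort the genuine samples, give them random signs, and let $S_I$ be the sum of the signs in $I$. Consider one layer, and put $R=2k2^j$ and $H=2M/(k2^j)$.

On the genuine samples, each interval of the layer is a disjoint union of dyadic runs of ranks, at most two of each length $2^r\le H$. For the runs $J$ of length $2^r$, we have $\mathbb E\sum_JS_J^4\le3M2^r$. Minkowski's inequality gives
$$\Big(\mathbb E\sup\sum_IS_I^4\Big)^{1/4}\le2\sum_{2^r\le H}(3M2^r)^{1/4}\le C(MH)^{1/4},$$
where the supremum is over all possible layers. By Cauchy–Schwarz,
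$$\mathbb E\sup\sum_IS_I^2\le C\sqrt{RMH}\le CM.$$
Summing over the layers proves the lemma. ∎

**Proof of the upper bound in Theorem 3.** Form layer $j$ by cutting the sorted pooled sample at ranks $\lfloor iM/(k2^j)\rfloor$. Take $A=kL$ and $m\ge CkL^2$.

On the sample, a set in $\mathcal A_k$ differs from a union of at most $k$ runs of finest parts by at most $2k$ such parts. These have $\bar p$-mass at most $4/\sqrt n$. Both $\hat p$ and $\bar p_{B'}$ are at most $1.25\,\bar p$, so this costs $O(1/\sqrt n)$.

The union of runs is a disjoint union of at most $3kL$ parts from the various layers. Its coefficient vector has $\|v\|_2^2\le3$, so Lemmas 7–9 give $\|\hat p-p\|_{\mathcal A_k}=O(1/\sqrt n)$.

For classification, place the two labeled copies of the line side by side. Each classifier's error set lies in $\mathcal A_{2k+1}$. Estimate $p$ in that distance, and minimize the estimated loss by dynamic programming. ∎

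Density estimation saves a logarithm because a polynomial is determined by its integrals over a few subintervals, so there is no need to tile each piece. Appendix C gives the details.

## 5. Limitations

The computational lower bounds are conditional, and the hypothesis ranges over all pairwise-uniform distributions with full support. They are also asymptotic: $n$ is a large constant and the number of pieces tends to infinity. We have not determined the dependence on $\beta$ as $\beta\to0$, or on a growing degree $d$. The factor 66 in Theorem 2 is larger than the factor of about 3 obtained by Jain and Orlitsky (2021) with more samples.

## Appendix A. Proof of Lemma 6

Let $Z\sim\mathrm{Poi}(a)$ and $\zeta=e^{-T}$.

**An approximate identity.** In an ordinary step, the number of extra samples at $x$ that reach good candidates is $\mathrm{Poi}((a-\Gamma)_+)$. This is the number of arrivals of a unit Poisson process that come after its $h$th arrival and before time $a$. It therefore has the law of $(Z-h)_+$.

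Condition on $g$, on an ordinary step, and on the non-uniform case of $Q$. The $G_x$ are independent, and each is the sum of a $\Pi_{\xi_x}$ variable and a copy of $\max\{Z,h\}$. Write this law as $\mathrm{Poi}(a+\xi_x)+E_x$.

The norm $\|\cdot\|_*$ is submultiplicative under convolution, and $\|\mathrm{Poi}(\xi)\|_*=e^{4\xi}$. Also $\Pr[Z\le T]\le e^{-16T}$, so the laws of $Z$ and $\max\{Z,h\}$ differ by at most $2\cdot5^Te^{-16T}$ in this norm. By (2),
$$\|E_x\|_*\le e^{-100T}(e^{80T}+1)+2e^{4T}5^Te^{-16T}\le\zeta/2.$$

**Undoing the thinning.** Let $\mathsf T$ be the linear operator on count distributions that keeps each sample with probability $\theta$. On generating functions it substitutes $1-\theta+\theta z$ for $z$. Define the signed measure $\tilde E_x$ by the generating function
$$\sum_rE_x(r)\Big(\frac{z-1+\theta}{\theta}\Big)^r.$$
Then $\mathsf T\tilde E_x=E_x$. Since $(3-\theta)/\theta\le5$, we have $\sum_r2^r|\tilde E_x(r)|\le\zeta/2$. Hence $|\tilde E_x|\le\zeta\,\mathrm{Geo}$ pointwise, where $\mathrm{Geo}(r)=2^{-r-1}$. The law $\mathrm{Geo}$ is a Poisson mixture whose intensity is a unit exponential.

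If the pattern is uniform, $G$ has law $\mathsf TH$, where $H$ is the law of the block's total counts in an ordinary step. Its tails are super-exponential, so $H\le C_H\,\mathrm{Geo}^{\otimes\ell}$ for some finite $C_H\ge1$ depending on the fixed parameters. Set $\eta=\zeta/C_H$.

In an ordinary step, $G$ therefore has law $\mathsf T\tilde P$, where
$$\tilde P=(1-\eta)\,\mathbb E_g\bigotimes_x\Big(\mathrm{Poi}\big(\tfrac{a+\xi_x}{\theta}\big)+\tilde E_x\Big)+\eta H.$$
This signed measure has total mass one. It is bounded pointwise by
$$P^+=(1-\eta)\,\mathbb E_g\bigotimes_x\Big(\mathrm{Poi}\big(\tfrac{a+\xi_x}{\theta}\big)+\zeta\,\mathrm{Geo}\Big)+\zeta\,\mathrm{Geo}^{\otimes\ell}.$$

**The repair.** Let $1+\zeta'$ be the mass of $P^+$, so that $0<\zeta'\le3\ell\zeta$. Take $(P^+-\tilde P)/\zeta'$ as the repair law. Over both kinds of step, the law of $G$ is exactly
$$\mathsf TP^+/(1+\zeta').$$

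Expanding the products shows that this is a mixture of product Poisson laws. It arises from the following ideal experiment. Draw $g$. With probability $(1-\eta)/(1+\zeta')$, set $\lambda_x=a+\xi_x=\lambda_0+sg_x$ for all $x$. Otherwise draw $\lambda$ from the remaining terms of the mixture. Finally draw independent $G_x\sim\mathrm{Poi}(\lambda_x)$. In every term, $\lambda_x$ is at most $21T$ or is exponential with mean $\theta$, so $\mathbb E\lambda_x^2=O(T^2)$.

The real and ideal laws of $(g,G)$ have the same $G$-marginal and are within TV distance $O(\ell\zeta)$. Couple them so that $G$ always agrees, using a maximal coupling of $g$ given $G$. Then $g$ agrees except with probability $O(\ell\zeta)$. Taking $\lambda$ from the ideal experiment gives both claims. ∎

## Appendix B. Proof of Lemma 8

Let $B_G$ be the genuine batches, and let $\mathcal G'=\{f\in\mathcal G:\sum_if(x_i)^2\le M\}$.

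**Step 1: average deviations.** We claim that
$$\mathbb E\sup_{f\in\mathcal G'}\sum_{b\in B_G}|\bar p_b(f)-\bar p_{B_G}(f)|\le10m/\sqrt n.\tag{3}$$
By Jensen's inequality, the inner sum is at most twice the average, over maximum matchings of $B_G$, of $\sum_{\{b,b'\}}|\bar p_b(f)-\bar p_{b'}(f)|$.

Fix a matching. Exchanging the $i$th samples of two matched batches preserves both the law of the data and $\mathcal G'$. For a matched pair $e=\{b,b'\}$ we may therefore replace $n(\bar p_b(f)-\bar p_{b'}(f))$ by
$$Z_e(f)=\sum_i\varepsilon_{e,i}\big(f(x_{b,i})-f(x_{b',i})\big).$$

Condition on the samples. Cauchy–Schwarz gives $\sum_e\mathbb E|Z_e(f)|\le\sqrt{mM}$. The processes $Z_e$ are independent and symmetric, so symmetrization and contraction give
$$\mathbb E\sup_f\sum_e\big(|Z_e(f)|-\mathbb E|Z_e(f)|\big)\le2\,\mathbb E\sup_f\sum_eZ_e(f)\le4\sqrt{DM}.$$
Since $D\le m$, this proves (3).

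**Step 2: a sub-collection with small covariance.** Every unit linear functional of $z_b$ equals $\bar p_b(f)$ for some $f=\langle v,\phi\rangle$ with $\|v\|_2^2+\bar p(f^2)=1$. Such an $f$ lies in $\mathcal G'$. Let $\bar z$ be the mean of the genuine $z_b$. By (3) and Markov's inequality, with probability at least $0.9$,
$$\Big\|\sum_{b\in B_G}\alpha_b(z_b-\bar z)\Big\|_2\le\Lambda\|\alpha\|_\infty\quad\text{for all }\alpha,\qquad\Lambda=100m/\sqrt n.$$

The Pietsch–Grothendieck factorization theorem (see Tropp, 2009) states that this implies
$$\Big\|\sum_{b\in B_G}\alpha_b(z_b-\bar z)\Big\|_2^2\le\frac\pi2\Lambda^2\sum_bd_b\alpha_b^2\quad\text{for all }\alpha,$$
for some probability vector $(d_b)$. Let $B'=\{b\in B_G:d_b\le20/m\}$. Then $|B'|\ge0.9m$, and the covariance of $(z_b)_{b\in B'}$ is at most $\sigma^2I$, where $\sigma^2=C/n$.

**Step 3: the standard filter.** Start with all weights $w_b=1$. While the weighted covariance has top eigenvalue $\lambda>100\sigma^2$, let $r_b$ be the squared deviation of $z_b$ from the weighted mean along a top eigenvector. Multiply each positive weight by $1-r_b/\max r$, where the maximum is over batches of positive weight. There are at most $m$ rounds.

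We show inductively that $B'$ loses no more weight than its complement. Under this invariant, $B'$ retains weight at least $0.8m$. The weighted distribution and the uniform distribution on $B'$ thus share mass $0.8$. In any direction, the mean of the shared part is within half a standard deviation of each of their means. The two means therefore differ by at most $(\sigma+\sqrt\lambda)/2$, and
$$\sum_{b\in B'}w_br_b\le m\Big(\sigma^2+\tfrac14(\sigma+\sqrt\lambda)^2\Big)<0.4m\lambda\le\tfrac12\sum_bw_br_b.$$
So the invariant persists.

At termination the two means differ by at most $5.5\sigma$. Taking the inner product with $(I+\Sigma)^{1/2}v$ gives the stated inequality. The total weight is at least $0.8m$, so $\hat p\le1.25\,\bar p$. ∎

## Appendix C. The upper bound in Theorem 2

Put $\epsilon=1/\sqrt n$. For a function $f$, write $f(J)=\int_Jf$.

**Test intervals.** Call a dyadic interval $[i2^r,(i+1)2^r)$ *light* if its $\bar p$-mass is at most half that of its parent, in the spirit of heavy–light decompositions (Sleator & Tarjan, 1983). Every dyadic interval has a light child. Hence every bounded open interval contains a light interval of at least one eighth its length.

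By equivalence of norms and scaling, there is an integer $R=R(d)$ such that $\int_I|f'|\le\frac{R}{2|I|}\int_I|f|$ for every interval $I$ and polynomial $f$ of degree at most $d$. Cut $I$ into $R$ equal cells $I_s$, and choose such a light interval $J_s$ inside each. Then
$$\int_{I_s}|f|\le8|f(J_s)|+|I_s|\int_{I_s}|f'|.$$
Summing over $s$ gives
$$\int_I|f|\le16\sum_{s\le R}|f(J_s)|.\tag{4}$$

A *span* is an open interval whose endpoints are sample values. Let $\mathcal J$ consist of the intervals $J_s$ chosen for all spans of $\bar p$-mass at most $1/t$. There are at most $RM^2$ of these *tests*.

**Filtering.** For $0\le j<L$, let layer $j$ contain the tests with $\bar p$-mass in $(2^{-j-1}/t,\,2^{-j}/t]$. A light interval strictly inside another dyadic interval has at most half its mass, so each layer is disjoint. The family is thus $t$-layered. Apply Lemmas 8 and 9 with $A=t$ and $m\ge CtL$.

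Consider any $r$ disjoint tests. A signed sum of those that lie in the layers has $\|v\|_2^2\le r/t$ and is bounded by one. Each remaining test has $\bar p$-mass at most $\epsilon/t$. Apply Lemma 7 to each $\mathcal A_r$ with $\delta=2^{-r}/10$. With overall probability at least $0.8$, for every $r$ and every $r$ disjoint tests,
$$\sum_J|\hat p(J)-p(J)|\le C_3\epsilon\,(1+r/t).\tag{5}$$

**Fitting.** The *cost* of a polynomial $f$ on a span $I$ is the maximum of
$$\sum_J\big(|f(J)-\hat p(J)|-C_3\epsilon/t\big)$$
over all disjoint families of tests inside $I$, including the empty family. Minimizing the cost over $f$ is a linear program, with weighted interval scheduling as a separation oracle.

By dynamic programming, find a piecewise polynomial $f$ of least total cost among those that divide the range of the sample into at most $2t+3$ spans. Set $f=0$ outside this range.

**Analysis.** Choose $p^*\in\mathcal P_{t,d}$ with $\|p-p^*\|_1\le2\,\mathrm{opt}_{t,d}(p)+\epsilon$. Obtain $p'$ by setting $p^*$ to zero outside the range of the sample, and on each gap between consecutive sample values that contains a breakpoint. These at most $t+3$ intervals contain no samples, so Lemma 7 bounds their $p$-mass by $C\epsilon$. Thus
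$$e_0:=\|p'-p\|_1\le2\,\mathrm{opt}_{t,d}(p)+C\epsilon.$$
The function $p'$ is feasible for the dynamic program. By (5) its total cost is at most $e_0+C_3\epsilon$, and so the same holds for $f$.

Take the common refinement of the partitions of $f$ and $p'$, and cut it further at the sample values of ranks $\lceil iM/t\rceil$. This gives $O(t)$ spans, each of $\bar p$-mass at most $1/t$. Applying (4) on each involves $O(Rt)$ disjoint tests in total. By the definition of cost,
$$\|f-p'\|_1\le16\sum_J\big(|f(J)-\hat p(J)|+|p'(J)-\hat p(J)|\big)\le32e_0+O_d(\epsilon).$$

Output the normalized positive part of $f$, or any density if that part vanishes. Its TV distance from $p$ is at most
$$\|f-p\|_1\le33e_0+O_d(\epsilon)\le66\,\mathrm{opt}_{t,d}(p)+O_d(\epsilon).\qquad∎$$

## Appendix D. Low-degree evidence for the hypothesis

The following calculation uses the samplewise-degree framework of Brennan et al. (2021).

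**Proposition 10.** *In the setting of the hypothesis, there is a constant $c'>0$ such that every linear combination $f$ of functions of at most $c'N$ constraints satisfies*
$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm random}f|\le O(N^{-1/4})\sqrt{\mathrm{Var}_{\rm random}f}.$$

*Proof.* Let $L_\tau$ be the likelihood ratio of one constraint planted with $\tau$. For independent uniform assignments $\tau,\tau'$, put
$$r_j=\frac1N\sum_ve^{2\pi ij(\tau_v-\tau'_v)/q},\qquad r=\max_{j\ne0}|r_j|.$$
Let $\hat Q(\alpha)$ be the Fourier coefficients of $q^wQ$. Then
$$\langle L_\tau,L_{\tau'}\rangle=\sum_\alpha|\hat Q(\alpha)|^2\prod_{i\le w}r_{\alpha_i}.$$
Pairwise uniformity removes all $\alpha$ with one or two nonzero entries, so $|\langle L_\tau,L_{\tau'}\rangle-1|\le q^wr^3$. Hoeffding's inequality gives $\mathbb Er^{3j}\le q(Cj/N)^{3j/2}$.

Project the full likelihood ratio onto the span in the statement, and remove its constant term. For small enough $c'$, the squared norm of the result is
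$$\sum_{1\le j\le c'N}\binom kj\,\mathbb E\big(\langle L_\tau,L_{\tau'}\rangle-1\big)^j\le\sum_{1\le j\le c'N}\big(C'\sqrt{j/N}\big)^j=O(N^{-1/2}),$$
where $C'$ depends on $q$, $w$, and the bound on $k/N$. Cauchy–Schwarz completes the proof. ∎
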